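# Compiling Rule Repairs into Ordinary Existential Rules under Stable Model Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule repair semantics answers a query over an inconsistent ontology by consulting every preferred consistent subset of its rules. We ask whether one ordinary rule set of the same class, chosen before the database and the query, can give the same answers to all Boolean conjunctive queries. For R-acyclic, R-stratified rules it always can, and the rule set is computable in polynomial time. For R-acyclic rules with full negation it always can if and only if NP = coNP. Guarded rules have counterexamples with stratified and with full negation, and in the stratified case the existence of such a rule set is $\Sigma^0_2$-complete.

We then consider existential-free, R-stratified ontologies whose data and queries may use a binary relation that the rules do not mention. Over $N$ constants, for large $N$, the smallest instance that gives the right answers has exactly $N^d$ terms in the worst case, where the integer $d$ depends only on the ontology. If such an ontology is guarded and stratified, it compiles into guarded stratified rules exactly when $d=1$, and deciding this is 2ExpTime-complete.

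## Introduction

An inconsistency between data and an ontology can be blamed on either side. Wan et al. (2016) blame the ontology. A *rule repair* is a preferred subset of the rules that has a stable model together with the database, and a query is entailed if it follows from every repair. Eiter, Lukasiewicz, and Predoiu (2016) study related semantics in which both facts and rules may be removed. Wan et al. show that rule repairs leave the complexity of query answering unchanged for two classes: R-acyclic R-stratified rules, and guarded stratified rules.

Equal complexity, however, does not tell us whether the ontology can be fixed once and for all. Its owner might like to replace it by a rule set in the same language that is consistent with every database and has exactly the rule repair answers as its ordinary answers. We call such a rule set a *compilation*. The next example shows the difficulty.

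**Example 1.** Let $\Sigma$ say that founders and elected members are chairs, and that two rivals are not both chairs:

$$
\begin{aligned}
\mathit{Founder}(x)&\to \mathit{Chair}(x), &&(1)\\
\mathit{Elected}(x)&\to \mathit{Chair}(x), &&(2)\\
\mathit{Rival}(x,y),\mathit{Chair}(x),\mathit{Chair}(y)&\to\bot. &&(3)
\end{aligned}
$$

Let $D=\{\mathit{Founder}(a),\mathit{Elected}(b),\mathit{Rival}(a,b),\mathit{Knows}(a,c),\mathit{Knows}(b,c)\}$. Each inclusion-maximal repair omits one rule. Neither $\mathit{Chair}(a)$ nor $\mathit{Chair}(b)$ is entailed, but $\exists x\,(\mathit{Chair}(x)\wedge \mathit{Knows}(x,c))$ is. A compilation with a single stable model must therefore invent a chair who has just the properties common to $a$ and $b$.

We settle closure under compilation for all four classes of Wan et al., in one case by proving it equivalent to NP = coNP (Table 1). The two stratified classes have the same complexity but behave in opposite ways. R-acyclic R-stratified ontologies compile within their class in polynomial time, although they may have exponentially many repairs (Theorem 1). For guarded stratified ontologies, compilability within the class is $\Sigma^0_2$-complete, already for five rules without negation (Theorem 4). With full negation, a single rule is a counterexample for the guarded class and decides the matter for the R-acyclic class (Theorems 5 and 6).

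We also determine how many objects must be invented. Suppose that the rules are existential-free and R-stratified, and that data and queries may use a binary relation, such as $\mathit{Knows}$, that the rules do not mention. Then the worst-case number of terms needed over $N$ constants is eventually an exact power $N^d$ (Theorem 2). If the rules are also guarded and stratified, a compilation in that class exists precisely when, on every database, a single repair dictates the answers over the relations that no repair leaves empty. This condition is 2ExpTime-complete (Theorem 3).

## Preliminaries

**Instances and Queries.** An *instance* is a possibly infinite set of facts whose terms are constants or nulls. A *database* is a finite instance without nulls. Homomorphisms fix constants. A *normal Boolean conjunctive query* (NBCQ) is an existentially closed conjunction of atoms and negated atoms, possibly with constants. It is *safe* if each variable occurs in a positive atom, and it is a *BCQ* if it has no negated atoms. We regard a finite instance $I$ as a BCQ by reading its nulls as variables. It holds in $J$ iff there is a homomorphism $I\to J$.

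The terms of the *product* $I_1\times\dots\times I_k$ are $k$-tuples of terms, and a fact belongs to it iff its $i$-th projection belongs to $I_i$ for every $i$. The tuple $(c,\dots,c)$ is identified with the constant $c$, and all other tuples are nulls. A BCQ holds in the product iff it holds in every factor. The *null graph* of an instance has its nulls as vertices, two being adjacent if they occur in a common fact.

**Normal Existential Rules.** A rule has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. The body $\varphi$ is a conjunction of atoms and negated atoms, the head $\psi$ is a conjunction of atoms, and each universal variable occurs in a positive body atom. We allow constants, nullary symbols and empty bodies. The rule is *existential-free* if $\mathbf z$ is empty.

Skolemization replaces each $z\in\mathbf z$ by a term $f^r_z(\mathbf x)$, and ground Skolem terms count as nulls. We treat $\bot$ as a nullary atom that occurs only as the head of *constraints*. The *stable models* of $D\cup\Sigma$ are the stable models of the skolemized program that omit $\bot$. We write $D\cup\Sigma\models_s Q$ if they all satisfy $Q$. Layered programs are evaluated layer by layer, as the splitting theorem permits (Lifschitz and Turner 1994).

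**Classes of Rule Sets.** A rule is *guarded* if it has no universal variables or some positive body atom contains them all. A rule set is *stratified* if its symbols can be ranked so that, in each rule, every head symbol ranks at least as high as the positive body symbols and higher than the negated ones.

Let $r_1,r_2$ be variable-disjoint skolemized rules with positive bodies $B_i^+$, negative bodies $B_i^-$ and heads $H_i$. Consider pairs of a database $F$ and a substitution $\theta$ with $B_1^+\theta\subseteq F$ and $B_1^-\theta\cap F=\emptyset$, and put $F'=F\cup H_1\theta$. The two kinds of *reliance* are as follows.

- $r_1\to^+r_2$ if some such pair has $B_2^+\theta\subseteq F'$, $B_2^-\theta\cap F'=\emptyset$, $B_2^+\theta\not\subseteq F$ and $H_2\theta\not\subseteq F'$.
- $r_1\to^-r_2$ if some such pair has $B_2^+\theta\subseteq F$, $B_2^-\theta\cap F=\emptyset$ and $B_2^-\theta\cap H_1\theta\ne\emptyset$.

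A rule set is *R-acyclic* if no $\to^+$-cycle contains a rule with an existential quantifier. It is *R-stratified* if its rules can be ranked so that the rank does not decrease along $\to^+$ and increases along $\to^-$. The four classes are RA+RS (R-acyclic and R-stratified), RA+Full (R-acyclic), G+Stra (guarded and stratified), and G+Full (guarded). Each is closed under subsets.

We use the following known facts.

- If $\Sigma$ is stratified or in RA+RS, then the skolemization of $D\cup\Sigma$, with $\bot$ read as an ordinary atom, has exactly one stable model. We denote it by $M_\Sigma(D)$. For RA+RS this is due to Magka, Krötzsch, and Horrocks (2013).
- For a fixed R-acyclic rule set, existence of a stable model is in NP and entailment of a fixed BCQ is in coNP (ibid.).
- For guarded rule sets, BCQ entailment, and hence existence of a stable model, is decidable (Gottlob et al. 2014).

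Some rules are *appended* to a rule set $\Pi$ if they are not constraints and can be listed so that each head symbol occurs neither in $\Pi$, nor in the data, nor in the body of the same or an earlier rule. A reliance requires a head symbol of the first rule to occur in the body of the second. Hence appending preserves R-acyclicity and R-stratification, as well as stratification. Each stable model extends uniquely, by evaluating the new rules in order.

**Rule Repairs.** An *ontology* $O=(\Sigma,\preceq,\mathcal D,\mathcal Q)$ consists of a finite nonempty rule set, a preorder on its subsets, and two finite schemas, which may overlap. Databases for $O$ are over $\mathcal D$ and queries are over $\mathcal Q$. We attribute the syntactic properties of $\Sigma$ to $O$. A set $S\subseteq\Sigma$ is a *repair* for $D$ if $D\cup S$ has a stable model and no $D\cup S'$ with $S\prec S'$ has one. Repairs exist because the empty rule set is consistent with $D$. We write $\langle D,O\rangle\models Q$, and call $Q$ *entailed*, if $D\cup S\models_sQ$ for every repair $S$.

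In algorithmic statements, $\prec$ is given by a Boolean circuit. Such a circuit can be built in polynomial time for the five preferences of Wan et al.: inclusion, cardinality, their prioritized versions, and weights. The hardness results and counterexamples of Theorems 3–6 work for both inclusion and cardinality. By taking one priority level or unit weights, they work for all five.

## Compilations of Rule Repair Semantics

A compilation writes its conclusions into separate output symbols. For each $R\in\mathcal Q$, take fresh symbols $R^+$ and $R^-$. Let $Q^*$ result from $Q$ by replacing $R$ with $R^+$ in positive atoms and with $R^-$ in negated atoms. For a BCQ this is just a renaming.

**Definition 1.** A finite rule set $\Sigma^*$ is a *compilation* of $O$ if, for every database $D$ over $\mathcal D$, the set $D\cup\Sigma^*$ has a stable model and

$$\langle D,O\rangle\models Q\iff D\cup\Sigma^*\models_sQ^*$$

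for all BCQs $Q$ over $\mathcal Q$. It is *strong* if the equivalence holds for all safe NBCQs over $\mathcal Q$.

A compilation may use auxiliary symbols of any arity. Our negative results apply to all compilations, strong or not.

**Definition 2.** An instance over $\mathcal Q$ is *universal* for $\langle D,O\rangle$ if it satisfies exactly the entailed BCQs.

Let $V_D$ be the set of constants in $D$ or $\Sigma$. No entailed BCQ mentions any other constant, so neither does a universal instance.

**Proposition 1.** *Let $\Sigma^*$ be a compilation of $O$ in RA+RS or G+Stra. Then $U=\{R(\mathbf t):R^+(\mathbf t)\in M_{\Sigma^*}(D)\}$ is universal for $\langle D,O\rangle$. In the guarded case, the treewidth of the null graph of $U$ is bounded by a number depending only on $\Sigma^*$.*

*Proof.* The first statement follows from uniqueness of the stable model. For the second, enumerate the rule applications that derive the model from its reduct. Starting from one empty bag, we maintain a tree decomposition in which the nulls of each derived fact lie in a common bag.

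Suppose that $r$ is applied for the first time with values $\mathbf t$ for $\mathbf x$. Create a bag containing the nulls among $\mathbf t$ and the nulls $f^r_z(\mathbf t)$, which are new. Attach it to a bag containing the nulls of the guard, or to any bag if there are none. This bag contains the nulls of the head, and later applications of $r$ with the same $\mathbf t$ derive nothing new. No bag has more elements than a rule has variables. ∎

For existential-free rules, we measure how much the repairs disagree.

**Definition 3.** Let $O$ be existential-free and R-stratified, and let $D$ be a database. A symbol of $\mathcal Q$ is *live* if it occurs in $M_S(D)$ for every repair $S$. The *view* of a repair $S$ is the set of facts of $M_S(D)$ with live symbols. Let $d(D)$ be the number of distinct inclusion-minimal views. The *degree* of $O$ is $\deg O=\max_D d(D)$.

Thus $1\le\deg O\le2^{|\Sigma|}$. An entailed BCQ uses only live symbols, so

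$$\text{a BCQ is entailed iff it holds in every minimal view.}\tag{4}$$

Degree one means that on each database some repair is a *dictator*: its view is contained in every other view.

**Definition 4.** An ontology is *open* if some binary symbol $E\in\mathcal D\cap\mathcal Q$ does not occur in its rules.

**Example 2 (Example 1 continued).** Let $\mathcal D=\mathcal Q$ consist of the five symbols of Example 1. The ontology is open because of $\mathit{Knows}$. The given database has two minimal views, with chairs $\{a\}$ and $\{b\}$. On any database, the view of $S$ depends only on $S\cap\{(1),(2)\}$, and does so monotonically. Hence the degree is two.

Our positive results use a rule set that evaluates all subsets of $\Sigma$ in parallel. Write $\Sigma=\{r_1,\dots,r_n\}$ and identify $S\subseteq\Sigma$ with its characteristic vector $\mathbf s\in\{0,1\}^n$.

**Proposition 2.** *Let $O$ be stratified or in RA+RS. One can construct in polynomial time a rule set $\mathrm{Sel}(O)$ without constraints such that, for every $D$, the set $D\cup\mathrm{Sel}(O)$ has a unique stable model, in which:*

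1. *the facts $\widehat R(\mathbf s,\mathbf t)$ with index $\mathbf s$ are, up to renaming nulls, the facts $R(\mathbf t)$ of $M_S(D)$;*
2. *$\mathit{Rep}(\mathbf s)$ holds iff $S$ is a repair, and $\mathit{Non}(\mathbf s)$ holds iff it is not.*

*Each of the following properties passes from $O$ to $\mathrm{Sel}(O)$: being guarded, stratified, existential-free, or in RA+RS.*

*Proof.* Generate the bit vectors by $\to\mathit{Cube}_0$ and

$$\mathit{Cube}_i(\mathbf s)\to\mathit{Cube}_{i+1}(\mathbf s,0),\mathit{Cube}_{i+1}(\mathbf s,1)\qquad(i<2n).$$

For any symbol $R$, put $R^{(0)}=R$ and $R^\uparrow=R^{(n)}$, where

$$R^{(i)}(\mathbf s,\mathbf x)\to R^{(i+1)}(\mathbf s,0,\mathbf x),R^{(i+1)}(\mathbf s,1,\mathbf x)\qquad(i<n).$$

These guarded rules make $R^\uparrow=\{0,1\}^n\times R$. They are included whenever we use the notation $R^\uparrow$. For $R\in\mathcal D$, add $R^\uparrow(\mathbf s,\mathbf x)\to\widehat R(\mathbf s,\mathbf x)$.

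Next, lift each $r_j$ to a rule $\hat r_j$. Let $\mathbf s$ consist of fresh variables, except for the constant $1$ in position $j$. Replace each atom $R(\mathbf t)$ by $\widehat R(\mathbf s,\mathbf t)$, and add $\mathit{Cube}_n(\mathbf s)$ to the body. In particular, $\bot$ becomes the ordinary atom $\widehat\bot(\mathbf s)$. The ground lifted rules fall into independent programs, one for each index. Erasing the index from atoms and Skolem terms turns the program with index $\mathbf s$ into the program for $D\cup S$. This gives item 1.

For each gate of the circuit for $\prec$, append rules, guarded by $\mathit{Cube}_{2n}$, that define the set of inputs on which the gate is true. Let $\mathit{Less}$ be the relation of the output gate. Item 2 is obtained by appending

$$
\begin{aligned}
\mathit{Less}(\mathbf s,\mathbf s'),\ \mathsf{not}\ \widehat\bot(\mathbf s')&\to\mathit{Beaten}(\mathbf s),\\
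\mathit{Cube}_n(\mathbf s),\ \mathsf{not}\ \widehat\bot(\mathbf s),\ \mathsf{not}\ \mathit{Beaten}(\mathbf s)&\to\mathit{Rep}(\mathbf s),\\
\mathit{Cube}_n(\mathbf s),\ \mathsf{not}\ \mathit{Rep}(\mathbf s)&\to\mathit{Non}(\mathbf s).
\end{aligned}
$$

Preservation of the first three properties is immediate. For RA+RS, the rules preceding the lifted ones are nonrecursive and do not depend on them, and the later rules are appended. It therefore suffices to show that $\hat r_i\to^\pm\hat r_j$ implies $r_i\to^\pm r_j$.

In a witness $(F,\theta)$ for either reliance, some body atom of $\hat r_j\theta$ is a head atom of $\hat r_i\theta$. So both instances have the same index $\mathbf s$. Keep only the facts $\widehat R(\mathbf s,\mathbf t)$ of $F$, and erase the index from atoms and Skolem terms. Erasure is injective on the atoms involved, so it preserves every condition in the definition of the reliance. ∎

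## Compilability Results

We begin with the R-acyclic R-stratified class. The idea is to build the product of the models of all repairs by $n$ rounds of pairing.

**Theorem 1.** *Every ontology in RA+RS has a strong compilation in RA+RS. Every ontology in G+Stra has a strong compilation in G+Full. Both can be computed in polynomial time.*

*Proof.* For the first statement, we append rules to $\mathrm{Sel}(O)$. First collect $V_D$ in a unary relation $\mathit{Con}$, using projections of the data relations and facts for the constants of $\Sigma$. Below, $R$ ranges over $\mathcal Q$ and $m$ is its arity. Append

$$
\begin{aligned}
\mathit{Rep}(\mathbf s),\mathit{Con}(u)&\to \mathit{El}_n(\mathbf s,u),\mathit{Name}_n(\mathbf s,u,u),\\
\mathit{Rep}(\mathbf s),\widehat R(\mathbf s,\mathbf x)&\to R_n^+(\mathbf s,\mathbf x),R_n^-(\mathbf s,\mathbf x),\textstyle\bigwedge_{j\le m}\mathit{El}_n(\mathbf s,x_j),\\
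\mathit{Non}(\mathbf s)&\to \mathit{El}_n(\mathbf s,0),R_n^+(\mathbf s,0,\dots,0),\\
\mathit{Non}(\mathbf s),\mathit{Con}(u)&\to \mathit{Name}_n(\mathbf s,0,u).
\end{aligned}
$$

For $i=n-1,\dots,0$, let $\mathbf s$ have length $i$, let $\pi_i$ abbreviate $\bigwedge_{j\le m}\mathit{Pair}_i(\mathbf s,x_j,y_j,z_j)$, and append

$$
\begin{aligned}
\mathit{El}_{i+1}(\mathbf s,0,x),\mathit{El}_{i+1}(\mathbf s,1,y)&\to\exists z\ \mathit{Pair}_i(\mathbf s,x,y,z),\mathit{El}_i(\mathbf s,z),\\
\mathit{Pair}_i(\mathbf s,x,y,z),\mathit{Name}_{i+1}(\mathbf s,0,x,u),\mathit{Name}_{i+1}(\mathbf s,1,y,u)&\to \mathit{Name}_i(\mathbf s,z,u),\\
\pi_i,R^+_{i+1}(\mathbf s,0,\mathbf x),R^+_{i+1}(\mathbf s,1,\mathbf y)&\to R_i^+(\mathbf s,\mathbf z),\\
\pi_i,R^-_{i+1}(\mathbf s,0,\mathbf x)&\to R_i^-(\mathbf s,\mathbf z),\\
\pi_i,R^-_{i+1}(\mathbf s,1,\mathbf y)&\to R_i^-(\mathbf s,\mathbf z).
\end{aligned}
$$

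Finally, append $\mathit{El}_0(z)\to\mathit{Out}(z,z)$, $\mathit{Name}_0(z,u)\to\mathit{Out}(z,u)$, and, for both signs,

$$R_0^\pm(\mathbf z),\textstyle\bigwedge_{j\le m}\mathit{Out}(z_j,u_j)\to R^\pm(\mathbf u).$$

The resulting rule set has polynomial size, has no constraints, and is in RA+RS by Proposition 2.

Let $Q$ be a safe NBCQ. Constants outside $V_D$ occur neither in the models of repairs nor in the output relations. A positive atom containing one makes both sides of Definition 1 false, and a negated atom containing one can be deleted. So assume that all constants of $Q$ are in $V_D$.

For each bit vector $\mathbf s$ of length $i\le n$, the stable model describes a structure $A_{\mathbf s}$. Its elements are given by $\mathit{El}_i$ and its relations by $R_i^\pm$. A constant $c\in V_D$ denotes the unique $z$ with $\mathit{Name}_i(\mathbf s,z,c)$.

Let $i=n$. If $S$ is a repair, then $A_{\mathbf s}\models Q^*$ iff $M_S(D)\models Q$, by safety. Otherwise $A_{\mathbf s}$ has one element, every $R^+$ is full and every $R^-$ is empty, so $A_{\mathbf s}\models Q^*$.

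Let $i<n$. An assignment into $A_{\mathbf s}$ is a pair of assignments into $A_{\mathbf s0}$ and $A_{\mathbf s1}$. It satisfies a literal $R^+(\mathbf t)$ or $\neg R^-(\mathbf t)$ iff both components do. By induction, the structure $A_\varepsilon$ of the empty vector satisfies $Q^*$ iff $Q$ is entailed.

The elements of $A_\varepsilon$ are nulls. Read from right to left, $\mathit{Out}$ is thus a function from these nulls and $V_D$ onto $A_\varepsilon$, and it sends each constant to its denotation. The output relations are the inverse images of the relations of $A_\varepsilon$. Hence they satisfy $Q^*$ iff $A_\varepsilon$ does.

For the second statement, add instead the following guarded rules to $\mathrm{Sel}(O)$, for $j\le n$ and $R\in\mathcal Q$:

$$
\begin{gathered}
\mathsf{not}\ \mathit{Pick}_j(0)\to\mathit{Pick}_j(1),\qquad \mathsf{not}\ \mathit{Pick}_j(1)\to\mathit{Pick}_j(0),\\
\mathit{Rep}(\mathbf s),\textstyle\bigwedge_{j\le n}\mathit{Pick}_j(s_j)\to\mathit{Chosen}(\mathbf s),\mathit{Ok},\qquad \mathsf{not}\ \mathit{Ok}\to\bot,\\
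\mathit{Chosen}(\mathbf s),\widehat R(\mathbf s,\mathbf x)\to R^+(\mathbf x),R^-(\mathbf x).
\end{gathered}
$$

There is one stable model for each repair $S$, and its output is a copy of the $\mathcal Q$-facts of $M_S(D)$. ∎

The first compilation is small, but its model can be large. The next theorem shows that this cannot be avoided. Let $\mu_O(N)$ be the maximum, over databases with $|V_D|=N$, of the least number of terms in a universal instance.

We use a theorem of Greenwell and Lovász (1974). Let $K_N$ be the complete loopless graph on $N\ge3$ vertices. Then every homomorphism from the $d$-fold product $K_N^d$ to $K_N$ is a projection followed by a permutation.

**Theorem 2.** *Let $O$ be open, existential-free and R-stratified. Then*

$$\mu_O(N)=N^{\deg O}\quad\text{for all sufficiently large }N.$$

*Under inclusion, the largest degree of such an ontology with $n\ge3$ rules lies between $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ and $\binom{n}{\lfloor n/2\rfloor}$. The lower bound holds for guarded rules without negation.*

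*Proof.* Put $d=\deg O$. By (4), the product of the minimal views is universal. It has at most $N^d$ terms.

For the lower bound, take a database $D_0$ with $d(D_0)=d$, and any set $V\supseteq V_{D_0}$ of $N\ge3$ constants. Obtain $D$ by replacing the $E$-facts of $D_0$ with all facts $E(u,v)$ for distinct $u,v\in V$. As $E$ does not occur in $\Sigma$, this changes neither the repairs nor the inclusions between their views. Let $B_1,\dots,B_d$ be the minimal views for $D$, and let $P$ be their product. Its set of terms is $V^d$, and its $E$-graph is $K_N^d$.

Let $U$ be any universal instance. The BCQ $P$ is entailed, so there is a homomorphism $h:P\to U$.

*Claim.* The map $h$ is injective.

The finite instance $h(P)$ holds in $U$ and is therefore entailed. So there are homomorphisms $g_i:h(P)\to B_i$ for all $i$. The map $g_ih$ is a homomorphism $K_N^d\to K_N$ that sends $(c,\dots,c)$ to $c$. By the Greenwell–Lovász theorem, it is the projection to some coordinate $j$. Every live symbol occurs in every view, so this projection maps $P$ onto all of $B_j$. Hence $B_j\subseteq B_i$, and minimality gives $j=i$. Thus $h(\mathbf v)$ determines every coordinate of $\mathbf v$. This proves the claim, and $U$ has at least $N^d$ terms.

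Under inclusion the repairs form an antichain, so Sperner's theorem gives the upper bound on the degree. For the lower bound, put $m=n-1$ and $k=\lfloor m/2\rfloor$, and take the rules

$$r_i:\ F_i(x,y),T(x)\to T(y)\quad(1\le i\le m),\qquad r_n:\ T(x),Z(x)\to\bot.$$

Let $\mathcal D$ consist of these symbols and $E$, and let $\mathcal Q=\{T,E\}$. For each $X\subseteq\{1,\dots,m\}$ of size $k$ or $k+1$, let the database contain a separate directed path with one $F_i$-edge for each $i\in X$. Put $T$ on its first vertex. Put $Z$ on its last vertex $e_X$ if $|X|=k+1$.

A subset of the rules derives $T(e_X)$ iff it contains all $r_i$ with $i\in X$. So the repairs are $\Sigma\setminus\{r_n\}$ and the sets $\{r_n\}\cup\{r_i:i\in X\}$ with $|X|=k$. The views of the latter are pairwise incomparable, and they are contained in the view of the former. There are thus $\binom mk$ minimal views. ∎

By Proposition 1, every RA+RS compilation of Example 1 must produce $N^2$ terms on some databases with $N$ constants. We now show that no guarded stratified rule set compiles that example, and characterize the open existential-free ontologies in G+Stra for which one does.

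**Theorem 3.** *For an open, existential-free ontology $O$ in G+Stra, the following are equivalent:*

1. *$O$ has a compilation in G+Stra;*
2. *$O$ has an existential-free, R-stratified compilation;*
3. *$\deg O=1$, that is, every database has a dictator.*

*If they hold, a guarded, stratified and existential-free compilation can be computed in polynomial time. Deciding whether they hold is 2ExpTime-complete.*

*Proof.* Suppose that $\deg O\ge2$. Take $D$, a universal instance $U$, and the injection $h$ from the proof of Theorem 2, and write $V=\{v_i:i\in\mathbb Z_N\}$. The $N$ tuples $(v_i,v_{i+1},\dots,v_{i+1})$ are nulls of $P$ and form an $E$-clique. The injection $h$ fixes $V$, and $U$ has no other constants, so their images are nulls. The null graph of $U$ therefore contains an $N$-clique, where $N$ is arbitrarily large. By Proposition 1, this excludes item 1. It also excludes item 2, since existential-free rules create no nulls.

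Suppose that $\deg O=1$. For $R\in\mathcal Q$, append to $\mathrm{Sel}(O)$ the guarded rules

$$
\begin{aligned}
\widehat R(\mathbf s,\mathbf x)&\to C_R(\mathbf x),\\
C_R^\uparrow(\mathbf s,\mathbf x),\mathit{Rep}(\mathbf s),\mathsf{not}\ \widehat R(\mathbf s,\mathbf x)&\to\mathit{Miss}_R(\mathbf x),\\
C_R(\mathbf x),\mathsf{not}\ \mathit{Miss}_R(\mathbf x)&\to R^+(\mathbf x).
\end{aligned}
$$

They output the $\mathcal Q$-facts common to the models of all repairs. These facts form the view of a dictator, which is universal by (4). This gives items 1 and 2 and the polynomial-time construction.

*Membership.* Append instead the following rules to $\mathrm{Sel}(O)$:

$$
\begin{gathered}
\widehat R(\mathbf s,\mathbf x)\to\mathit{Has}_R(\mathbf s),\qquad
\mathit{Rep}(\mathbf s),\mathsf{not}\ \mathit{Has}_R(\mathbf s)\to\mathit{Dead}_R,\\
\widehat R^\uparrow(\mathbf s',\mathbf s,\mathbf x),\mathit{Rep}(\mathbf s'),\mathsf{not}\ \widehat R(\mathbf s',\mathbf x),\mathsf{not}\ \mathit{Dead}_R\to\mathit{Exceeds}(\mathbf s),\\
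\mathit{Rep}(\mathbf s),\mathsf{not}\ \mathit{Exceeds}(\mathbf s)\to\mathit{Dict},\qquad
\mathsf{not}\ \mathit{Dict}\to\mathit{Goal}.
\end{gathered}
$$

The resulting program $\Pi$ is guarded, stratified and existential-free, and it has polynomial size. It derives $\mathit{Goal}$ exactly on the databases without a dictator.

Bárány, ten Cate, and Otto (2012) prove that satisfiability over finite databases is in 2ExpTime for *GN-Datalog*, with constants allowed. This is stratified Datalog in which the variables of the head, and those of each negated atom, occur together in a positive body atom over a data relation or a lower stratum.

The guards of $\Pi$ may be recursive, so one more step is needed. Split heads into single atoms. For each rule $r$, with variables $\mathbf x$ and guard $\gamma_r$ (omitted if $\mathbf x$ is empty), add to its body an atom $G_r(\mathbf x)$ over a new data relation. In new top strata, add the rules $\gamma_r,\mathsf{not}\ G_r(\mathbf x)\to\mathit{Err}$ and $\mathit{Goal},\mathsf{not}\ \mathit{Err}\to\mathit{Goal}'$. The result is in GN-Datalog.

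If $\mathit{Err}$ is not derived, the computed relations are closed under the original rules. By induction on the strata, they then equal the relations computed by $\Pi$. Conversely, on any database, making every $G_r$ full avoids $\mathit{Err}$. Hence $\mathit{Goal}'$ is satisfiable iff $\deg O\ge2$.

*Hardness.* Finite satisfiability of the guarded fragment of first-order logic is 2ExpTime-hard (Grädel 1999). Given a guarded sentence $\varphi$, represent finite structures as databases, using an additional unary relation to list the elements. We may assume that $\varphi$ implies $\exists x\,x=x$ and has only existential quantifiers.

A nonrecursive guarded program $\Pi_\varphi$ of polynomial size, without constraints, derives $\mathit{Yes}$ iff $\varphi$ holds. It first defines equality as the set of pairs $(c,c)$ of elements. For each subformula $\exists\mathbf y(\gamma\wedge\psi)$, and each subformula $\chi$ of $\psi$ reached through Boolean connectives alone, it has a symbol for the tuples satisfying $\gamma\wedge\chi$. These symbols are defined bottom-up by rules guarded by $\gamma$, and quantifiers are evaluated by projection.

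Add to $\Pi_\varphi$ the rules

$$\to p,\qquad\to q,\qquad p,q\to\bot,\qquad \mathit{Yes},p\to A(0),\qquad \mathit{Yes},q\to A(1).$$

Let $\mathcal D$ consist of the input symbols and a fresh $E$, and let $\mathcal Q=\{A,E\}$. The repairs omit exactly one of the first three displayed rules. If $\varphi$ is false, their views coincide. If it is true, they interpret $A$ as $\{1\}$, $\{0\}$ and $\{0,1\}$. So the degree is one iff $\varphi$ has no finite model. ∎

With existential quantifiers the problem becomes undecidable. One repair can describe one counter, and the answers common to two repairs then describe a two-counter machine.

**Theorem 4.** *Deciding whether an ontology in G+Stra has a compilation in G+Stra is $\Sigma^0_2$-complete. Hardness holds for open ontologies with five rules and no negation, with no bound on arities.*

*Proof.* Given $\Sigma^*$, $D$ and a BCQ $Q$, the conditions of Definition 1 are decidable. Compilability thus has the form $\exists\Sigma^*\,\forall D,Q$ followed by a decidable condition, which gives membership.

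For hardness, let $W_e$ be the $e$-th recursively enumerable set. Finiteness of $W_e$ is $\Sigma^0_2$-complete (Soare 1987).

We use nondeterministic two-counter automata with a final state $q_f$ and an initial state $q_0$ that no transition enters. A transition $t=(p,a_1,a_2,q)$ goes from state $p$ to state $q$ and applies $a_i\in\{\mathsf{inc},\mathsf{dec},\mathsf{stay},\mathsf{zero}\}$ to counter $i$. The action $\mathsf{dec}$ requires a positive value, and $\mathsf{zero}$ requires the value $0$ and keeps it. Runs start in $(q_0,0,0)$. A configuration is *useful* if it is the initial one or lies on a run ending in state $q_f$. Let $\Gamma$ be the undirected transition graph on the useful configurations.

*Claim.* From $e$ one can compute an automaton for which $\Gamma$ is finite if $W_e$ is finite, and contains the $\mathbb N\times\mathbb N$ grid in state $q_f$ otherwise.

By Minsky (1961), one can compute a deterministic two-counter machine that, started with counters $(2^x,0)$, halts iff $x\in W_e$, and then has counters $(2^x,0)$. Our automaton sets its first counter to $1$, doubles it any number of times, and runs this machine. If the machine halts, the automaton enters $q_f$. There it has three loops, with actions $(\mathsf{dec},\mathsf{inc})$, $(\mathsf{dec},\mathsf{stay})$ and $(\mathsf{stay},\mathsf{dec})$. Each $x\in W_e$ contributes finitely many useful configurations, including all $(q_f,m_1,m_2)$ with $m_1+m_2\le2^x$. Other choices of $x$ never lead to $q_f$. The last two loops supply the grid edges. This proves the claim.

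*The ontology.* For $i=1,2$, let $G_i$ be an instance whose terms are nulls $\mathit{src}$, $\mathit{snk}$, and $(q,m)$ for all states $q$ and all $m\in\mathbb N$. Its facts are:

- $T_t((p,m),(q,m'))$, whenever $t=(p,a_1,a_2,q)$ and $a_i$ takes $m$ to $m'$;
- $T_t(\mathit{src},v)$ and $T_t(v,\mathit{snk})$, for every transition $t$ and every term $v$;
- $\mathit{Init}((q_0,0))$, $\mathit{Fin}(\mathit{src})$, and $\mathit{Fin}((q_f,m))$ for all $m$.

Call the terms $(q,m)$ *level* $m$. The instance $G_i$ is generated by two guarded rules:

$$
\begin{aligned}
&\to\exists u,w,\mathbf x\ \ \mathit{On}_i,\ L_i(u,w,\mathbf x),\ \alpha_i(u,w,\mathbf x),\\
L_i(u,w,\mathbf x)&\to\exists\mathbf y\ \ L_i(u,w,\mathbf y),\ \beta_i(u,w,\mathbf x,\mathbf y).
\end{aligned}
$$

Here $u,w$ stand for $\mathit{src},\mathit{snk}$, and $\mathbf x,\mathbf y$ have one variable per state. The conjunction $\alpha_i$ lists the facts on $\mathit{src}$, $\mathit{snk}$ and level $0$. The conjunction $\beta_i$ lists the facts whose highest level is $m+1$, a pattern that does not depend on $m$. Counter $i$ is incremented by some transition, so a variable of $\mathbf x$ occurs in $\beta_i$, and each step creates new Skolem terms.

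The fifth rule is $\mathit{On}_1,\mathit{On}_2\to\bot$. Let $\mathcal D=\{E\}$, and let $\mathcal Q$ consist of $E$, $\mathit{Init}$, $\mathit{Fin}$ and the $T_t$. For every $D$ there are three repairs, and their models have $\mathcal Q$-parts $D\cup G_1$, $D\cup G_2$, and $D\cup G_1\cup G_2$ with disjoint copies of $G_1,G_2$.

Let $P=G_1\times G_2$. If $G$ has no constants and no $E$-facts, then a BCQ holds in $D\cup G$ iff its $E$-part holds in $D$, its remaining part holds in $G$, and the two parts share no variable. It follows that $D\cup P$ is universal.

Identify the configuration $(q,m_1,m_2)$ with the term $((q,m_1),(q,m_2))$ of $P$. In $G_i$, edges enter $\mathit{src}$ only from $\mathit{src}$ and leave $\mathit{snk}$ only for $\mathit{snk}$. This gives the following property.

($\ast$) A directed path in $P$ from the initial configuration is a run, with its edge labels as transitions, until it reaches a term with a coordinate $\mathit{snk}$. From then on, all its terms have such a coordinate and do not satisfy $\mathit{Fin}$.

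*Suppose that $W_e$ is finite.* Let $P_0$ be the finite subinstance of $P$ induced by the useful configurations and the terms $\sigma=(\mathit{src},\mathit{src})$ and $\tau=(\mathit{snk},\mathit{snk})$. Define $f:P\to P_0$ as follows. It fixes the useful configurations, sends every other term reachable from the initial configuration to $\tau$, and sends all unreachable terms to $\sigma$.

Consider an edge from $v$ to $v'$. If $v$ is unreachable, the edge is preserved, because $\sigma$ has edges with every label to every term. Otherwise $v'$ is reachable too. If $v'$ is not useful, the edge is preserved, because every term has edges with every label to $\tau$. If $v'$ is useful, then by ($\ast$) the edge is the last step of a run. So $v'$ is not initial, it can reach $q_f$, and $v$ is useful as well. Then $f$ fixes the edge.

The $\mathit{Init}$-fact is fixed. A reachable term satisfying $\mathit{Fin}$ is useful by ($\ast$), and $\sigma$ satisfies $\mathit{Fin}$. Hence $f$ is a homomorphism, and $D\cup P_0$ is universal for every $D$. A compilation in G+Stra consists of $E(x,y)\to E^+(x,y)$ and one rule with an empty body that creates $P_0$ over the output symbols.

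*Suppose that $W_e$ is infinite.* Take $D=\emptyset$, and let $U$ be universal. It has no constants. Let $X$ be a finite square of the grid in the claim. Let $F\subseteq P$ consist of the $\mathit{Init}$-fact, the grid edges of $X$, and, for each $v\in X$, the edges of a run to $v$ together with $\mathit{Fin}(v)$.

Since $U$ and $P$ satisfy the same BCQs, there are homomorphisms $h:F\to U$ and $g:h(F)\to P$. The map $gh$ fixes the initial configuration, which is the only term satisfying $\mathit{Init}$. It sends the chosen run to $v$ to a path that has the same labels and ends in $\mathit{Fin}$. By ($\ast$) this path is a run. A run is determined by its transitions, so $gh(v)=v$.

Thus $h$ is injective on $X$. The null graph of $U$ contains arbitrarily large grids and has no finite treewidth. By Proposition 1, there is no compilation in G+Stra. ∎

We turn to full negation, where a compilation may have many stable models. Let $O_{\mathrm{win}}$ have $\mathcal D=\{\mathit{Move}\}$, $\mathcal Q=\{\mathit{Win}\}$, the inclusion preference, and the single rule

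$$\mathit{Move}(x,y),\ \mathsf{not}\ \mathit{Win}(y)\to\mathit{Win}(x).$$

This rule is guarded and R-acyclic. Its stable models correspond to the complements of the *kernels* of the digraph $D$, that is, of the sets that contain a vertex iff they contain none of its successors. If $D$ has an edge, every stable model contains a $\mathit{Win}$-fact. If there is no kernel, the only repair is empty. For nonempty $D$ we therefore have

$$\langle D,O_{\mathrm{win}}\rangle\models\exists x\,\mathit{Win}(x)\iff D\text{ has a kernel}.\tag{5}$$

**Theorem 5.** *The ontology $O_{\mathrm{win}}$ has no compilation in G+Full.*

*Proof.* Suppose that $\Sigma^*$ is one. For $k=3,6$, let $D_k$ be the directed cycle on $\mathbb Z_k$, using constants that do not occur in $\Sigma^*$. Only $D_6$ has a kernel. By (5), $D_3\cup\Sigma^*$ has a stable model $M$ without $\mathit{Win}^+$-facts. We construct such a model for $D_6$, contradicting (5).

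The *support* of a ground atom or rule is the set of vertices occurring in it, including inside Skolem terms. Call the atom or rule *local* if its support is contained in an edge $\{i,i+1\}$. A ground rule has the support of its guard, or empty support if the original rule has no universal variables. So only local atoms are derivable in any reduct, and nonlocal rules never fire. We may therefore replace $D_k\cup\Sigma^*$ by the program $\Pi_k$ consisting of $D_k$ and the local ground rules, with heads split into single atoms.

Reduction modulo $3$ induces a map $\pi$ on terms, atoms and rules, and it sends $\Pi_6$ into $\Pi_3$. Let $\alpha$ be a local atom over $\mathbb Z_6$, and let $\rho\in\Pi_3$ have head $\pi(\alpha)$. Choose an edge of $D_3$ containing the support of $\rho$. It has a lift to an edge of $D_6$ containing the support of $\alpha$. Renaming $\rho$ along this lift gives a rule $\rho'\in\Pi_6$ with head $\alpha$ and $\pi(\rho')=\rho$.

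Let $M'$ be the set of local atoms $\alpha$ with $\pi(\alpha)\in M$. A rule of $\Pi_6$ survives the reduct by $M'$ iff its image survives the reduct by $M$. By induction on $j$, a local atom $\alpha$ is derived within $j$ rounds from $\Pi_6^{M'}$ iff $\pi(\alpha)$ is derived within $j$ rounds from $\Pi_3^M$. The forward direction applies $\pi$ to the last rule used, and the backward direction lifts that rule. Hence $M'$ is the least model of its reduct. It contains neither $\bot$ nor a $\mathit{Win}^+$-fact. ∎

**Theorem 6.** *The following are equivalent:*

1. *every ontology in RA+Full has a strong compilation in RA+Full;*
2. *$O_{\mathrm{win}}$ has a compilation in RA+Full;*
3. *$\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* Item 1 implies item 2. By (5), item 2 puts the existence of a kernel in coNP. This problem is NP-complete (Chvátal 1973), so item 3 follows.

Assume item 3, and let $O$ be R-acyclic. For each $S\subseteq\Sigma$, the property "$S$ is a repair for $D$" is a fixed Boolean combination of NP properties of $D$, and hence is in NP. Regard $D$ as a structure on $V_D\cup\{0\}$, with $0$ and the constants of $\Sigma$ distinguished. The property is invariant under isomorphism, so it has an existential second-order definition (Fagin 1974).

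As in Schlipf (1995), this gives an existential-free rule set $\Pi_S$ such that $D\cup\Pi_S$ has a stable model iff $S$ is a repair. It guesses the quantified relations by negation, evaluates the first-order part by nonrecursive rules, and rejects wrong guesses by a constraint. We use disjoint fresh symbols for different $S$.

Let $\Sigma^*$ contain, for each $S\subseteq\Sigma$:

- the rule $\bigwedge_{S'\ne S}\mathsf{not}\ \mathit{On}_{S'}\to\mathit{On}_S$;
- the rules of $\Pi_S$ and a copy of $S$ over fresh symbols $R_S$, keeping $\bot$, all with $\mathit{On}_S$ added to their bodies;
- the rules $\mathit{On}_S,R(\mathbf x)\to R_S(\mathbf x)$ for $R\in\mathcal D$, and $R_S(\mathbf x)\to R^+(\mathbf x),R^-(\mathbf x)$ for $R\in\mathcal Q$.

Each stable model contains exactly one atom $\mathit{On}_S$, and $\Pi_S$ admits this choice iff $S$ is a repair. The outputs are therefore exactly the copies of the $\mathcal Q$-parts of stable models of repairs. So $\Sigma^*$ is a strong compilation.

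A cycle of positive reliances through an existential rule would lie within one copy of some $S$. Erasing $\mathit{On}_S$ and the subscripts would give such a cycle in $\Sigma$. Hence $\Sigma^*$ is R-acyclic. ∎

Table 1 collects the closure results.

| Class | Does a compilation exist in the same class? |
|---|---|
| RA + RS | Always, and it is computable in polynomial time |
| RA + Full | Always if and only if NP = coNP |
| G + Stra | Not always; deciding this is $\Sigma^0_2$-complete |
| G + Stra, for open existential-free ontologies | Exactly when the degree is one; 2ExpTime-complete |
| G + Full | Not always, even for a single rule |

*Table 1: Compilability of rule repair semantics. The entries hold for each of the five kinds of preference.*

## Related Work and Conclusions

The semantics and the four classes come from Wan et al. (2016). Their results, like those of Eiter, Lukasiewicz, and Predoiu (2016), concern the complexity of answering a given query. Requiring one rule set to serve all queries follows the idea of *program expressive power* of Arenas, Gottlob, and Pieris (2014). Baader et al. (2018) also replace a faulty ontology by another one, but they weaken axioms to remove a specified consequence.

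The closest antecedent of universal instances is the *nucleus* of Wijsen (2005), a single tableau that represents the repairs of an inconsistent database for conjunctive queries. Representing data repairs by stable models, which the second half of Theorem 1 adapts to rules, goes back to work such as Arenas, Bertossi, and Chomicki (2003). The first half of Theorem 1 shows that the product of all rule repairs is generated, uniformly in the data, by a polynomial-size rule set of the original class. Theorem 2 gives the exact worst-case size of a universal instance in the open existential-free case.

Products of universal models are a known source of undecidability. Funk et al. (2019) use them for concept separability in $\mathcal{ELI}$, and Jung, Lutz, and Wolter (2020) for the existence of least general generalizations. Theorem 4 builds on this idea. It excludes every guarded stratified representation, including those with infinite models and auxiliary symbols, and it determines the exact degree of undecidability. Lifting along a graph cover, as in Theorem 5, is a standard locality argument; see Angluin (1980).

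Rule repairs thus add no expressive power to R-acyclic R-stratified rules, up to the renaming of output symbols, whereas they do add expressive power to guarded rules. We have not determined the complexity of recognizing compilable ontologies in G+Full, or whether Theorem 3 remains decidable without openness.
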